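\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Restricted Isometry Bounds for\\ Randomly Sampled Group Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Matrices built from the orbit of one random vector under a finite group are known to be restricted isometries once the number of rows exceeds the Gaussian rate $s\log(en/s)$ by several logarithmic factors. We determine how much of this excess is needed when the group elements are sampled at random. A unitary representation $\pi$ on $\C^n$ has an effective dimension $d_\pi\le n$. For $s\le d_\pi/\mathrm{polylog}\,n$ we prove that order $s\log(en/s)\log n/\log(d_\pi/s)$ measurements suffice, and that this bound is sharp. In particular, the Gaussian rate holds up to sparsity $n^{1-\varepsilon}$ for every irreducible representation in every basis, and for the regular representation of every finite group. For irreducible representations we also obtain the sharp bound $s\min\{\log n,\log^2(en/s)\}$ for all $s\le n$.
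\end{abstract}

\section{Introduction}

Sparse recovery asks for the reconstruction of a vector $x\in\C^n$ with at most $s$ nonzero entries from the data $\Phi x$, where $\Phi\in\C^{m\times n}$ and $m$ should be small. Write $\Sigma_s$ for the set of $s$-sparse unit vectors. Stable and efficient reconstruction is guaranteed by bounds on the restricted isometry constants
\[
\delta_s=\sup_{x\in\Sigma_s}\big|\,\|\Phi x\|_2^2-1\big|.
\]
A normalized Gaussian matrix has $\delta_s\le\delta$ with high probability when
\begin{align}\label{eq:gauss}
m\ge C\delta^{-2}s\log(en/s).
\end{align}
For $s\ge2$ and small fixed $\delta$, no matrix has a better dependence on $s$ and $n$ \cite{FR}.

F\"uhr and Gilles \cite{FG} proposed to take the rows of $\Phi$ from a group orbit, extending the work of Krahmer, Mendelson and Rauhut \cite{KMR} on circulant matrices. Throughout, $G$ is a finite group, and a \emph{representation} is a map $\pi$ from $G$ to the unitary $n\times n$ matrices such that $\pi(g)\pi(h)$ is a scalar multiple of $\pi(gh)$. Thus projective representations are included. A change of the basis in which signals are sparse amounts to a change of the \emph{realization} of $\pi$, that is, to a unitary conjugation. For a sequence $\Omega=(\omega_1,\dots,\omega_m)$ in $G$ put
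\[
C_{\Omega,\pi}=\max_{1\le j\le n}\ \sup_{\|y\|_2=1}\ \sum_{i=1}^m|\langle\pi(\omega_i)y,e_j\rangle|^2 .
\]
The theorem of \cite{FG} requires order $sC_{\Omega,\pi}\log^2(sC_{\Omega,\pi})\log^2n$ measurements. For random $\Omega$ and multiplicity-free $\pi$, Gilles and F\"uhr \cite[Theorem 1.3.2]{GF} obtain order $s\log|G|\log^2s\,\log n\,\log(s\log|G|)$ in every basis, and they suggest that extra logarithms are the price of structure. The bounds of Junge and Lee \cite{JL} for group structured measurements also contain several logarithms.

Some special matrices are understood better. Burstein, Iosevich and Krause \cite{BIK} proved that order $s\log(2s)\log(2en/s)$ random rows of a unitary matrix with entries of equal modulus suffice. For Walsh matrices the factor $\log s$ is necessary \cite{BLLMR}. For random rows of a random circulant matrix, Mendelson, Rauhut and Ward \cite{MRW} reached the rate \eqref{eq:gauss} for the weaker null space property when $s\lesssim\sqrt{n/\log n}$.

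We determine the price of structure for general representations in the following model.

\begin{definition}\label{def:phi}
Let $\xi\in\C^n$ have independent entries with $\E\xi_j=0$, $\E|\xi_j|^2=1$ and $\Prob(|\xi_j|\ge t)\le2e^{-t^2/(2L^2)}$ for all $t>0$. Let $\omega_1,\dots,\omega_m$ be uniformly distributed on $G$, independent of each other and of $\xi$. Define
\[
\Phi x=\frac1{\sqrt m}\big(\langle x,\pi(\omega_i)\xi\rangle\big)_{i=1}^m .
\]
The \emph{effective dimension} of $\pi$ is $d_\pi=|G|/C_{G,\pi}$, where $C_{G,\pi}$ is the constant above for the sequence that lists each element of $G$ once.
\end{definition}

Theorem \ref{thm:main} shows that the loss against the Gaussian rate is at most $\log n/\log(d_\pi/s)$, whatever the order of $G$. So there is no loss for $s\le d_\pi n^{-\varepsilon}$. In Section \ref{sec:constant} we compute $d_\pi$, which often equals $n$, and show that the factor $\log n/\log(d_\pi/s)$ does occur. Section \ref{sec:irr} treats irreducible representations at all sparsity levels.

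\section{The restricted isometry property}\label{sec:rip}

The representation enters the following estimate only through $d_\pi$. We abbreviate
\[
d=d_\pi,\qquad \ell=\log(en/s),\qquad k=s\ell,\qquad B=\frac{\log n}{\log(d/s)} .
\]

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $L$, with the following property. Let $\Phi$ be as in Definition \ref{def:phi}, with $n\ge2$, $m\ge Ck$ and
\begin{align}\label{eq:range}
d/s\ge(C\log n)^{100}.
\end{align}
Then, with probability at least $1-s/d-1/(s\log n)$,
\[
\delta_s\le C\bigg(\sqrt{\frac km}+\frac{Bk}m+\Big(\frac sd\Big)^{1/100}\bigg).
\]
In particular, let $\delta,\varepsilon\in(0,1)$, $s\le d\,n^{-\varepsilon}$ and $n\ge n_0(\delta,\varepsilon,L)$. Then $\delta_s\le\delta$ holds with this probability whenever
\[
m\ge C'(L)\,\big(\delta^{-2}+\delta^{-1}\varepsilon^{-1}\big)\,s\log(en/s).
\]
\end{theorem}

\begin{IEEEproof}
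The plan is as follows. We first show that the functions $g\mapsto\langle\pi(g)\xi,x\rangle$ have Gaussian tails up to a small $L^2$ error, simultaneously for all sparse $x$. This uses a chaining argument along invariant subspaces. Bernstein's inequality then controls the sampled values of moderate size.

To count the large sampled values we use multiplicative weights, with one relative entropy budget for all amplitudes. This idea, and the encoding of $x$ by a probability vector, are due to \cite{BIK}, where the matrix entries are bounded. Our entries are unbounded, and some rows would make an update too expensive. We skip such rows, and prove that they are rare in $G$ for every possible state of the weights. The tail estimate is then strong enough to offset the logarithmic cost of recording the updates.

We fix some notation. Let $\mu$ be the uniform probability measure on $G$ and $L^p=L^p(\mu)$. Put
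\[
A_x\colon\C^n\to L^2,\quad A_xy(g)=\langle\pi(g)y,x\rangle,\qquad D=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt s\}\supset\Sigma_s .
\]
Operator norms carry no subscript. We have $\|A_x\|_F=\|x\|_2$ and $\max_j\|A_{e_j}\|^2=1/d$, so $d\le n$. The matrix
\begin{align}\label{eq:commute}
A_x^*A_x=\int\pi(g)^*xx^*\pi(g)\,d\mu(g)
\end{align}
commutes with $\pi$. Further, let
\[
b=(d/s)^{1/100},\qquad \varphi_\lambda(z)=(|z|-\lambda)_+,\qquad \|z\|_{(s)}=\sup_{x\in\Sigma_s}|\langle z,x\rangle| .
\]
Constants in $\lesssim$ depend only on $L$. By \eqref{eq:range} we may assume that $b/\log n$ and $n$ exceed any such constant. Note that $1\le B\le\log n$, $s\log n\le Bk$, and $\|A_x\|\le\sqrt{s/d}=b^{-50}$ on $D$. A \emph{dyadic} number is one of $1,2,4,\dots$

Let $\gamma$ be a standard complex Gaussian vector and $\zeta$ an independent standard complex Gaussian scalar. Then $\Prob(|\zeta|>t)=e^{-t^2}$ and $\E\varphi_\lambda(\zeta)^2\le e^{-\lambda^2}$. For real Lipschitz functions $F$ we have the concentration inequality
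\begin{align}\label{eq:conc}
\Prob\big(F(\gamma)>\E F(\gamma)+u\,\mathrm{Lip}(F)\big)\le e^{-u^2}.
\end{align}
The argument is divided into six lemmata. The first one passes from $\gamma$ to $\xi$.

\begin{lemma}\label{lem:transfer}
There is $\kappa=\kappa(L)$ with the following property. Let $K\subset\C^n$ be closed, convex and symmetric, with $\Prob(\gamma\in K)\ge1/2$. If $K$ contains the centered Euclidean ball of radius $\sqrt u$, where $u\ge1$, then $\Prob(\xi/\kappa\notin K)\le e^{-2u}$.
\end{lemma}
\begin{IEEEproof}
The gauge $\|\cdot\|_K$ is a $u^{-1/2}$-Lipschitz seminorm on $\R^{2n}$. By \eqref{eq:conc}, $\E\|\gamma\|_K\lesssim1$. Talagrand's comparison inequality \cite[Section 8.6]{Ver} states that $\|\xi\|_K\lesssim\E\|\gamma\|_K+t\,\mathrm{Lip}(\|\cdot\|_K)$ with probability at least $1-2e^{-t^2}$. Take $t=\sqrt{3u}$.
\end{IEEEproof}

The next lemma follows the method of \cite{KMR,FG}, with no dependence on $|G|$.

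\begin{lemma}\label{lem:entropy}
Put $\varepsilon_t=b^{-49}2^{-t}$. For each integer $t\ge1$ there is $D_t\subset D$ with $|D_t|\le\exp(4^t)$ such that every $x\in D$ has some $x_t\in D_t$ with $\|A_{x-x_t}\|\le\varepsilon_t$. Moreover, with probability at least $1-n^{-2}$,
\begin{align}\label{eq:full}
\sup_{x\in\Sigma_s}\big|\,\|A_x\xi\|_{L^2}^2-1\big|\le1/b .
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal V=\{\pm e_j,\pm ie_j:1\le j\le n\}$, so that $D\subset\sqrt{2s}\,\mathrm{conv}(\mathcal V)$. All $A_x$ map into the span of the $n^2$ matrix coefficients of $\pi$. For $v_1,\dots,v_N\in\mathcal V$ and independent random signs, the matrix Khintchine inequality \cite{Tropp} therefore gives $\E\|\sum_i\pm A_{v_i}\|\lesssim\sqrt{N\log n/d}$. By Maurey's lemma \cite[Lemma 4.2]{KMR}, the covering numbers of $\mathcal A=\{A_x:x\in D\}$ in operator norm satisfy
\[
\log\mathcal N(\mathcal A,u)\lesssim b^{-100}u^{-2}\log^2n .
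\]
This proves the first claim.

We also have the volumetric bound $\mathcal N(\mathcal A,u)\le(1+2b^{-50}/u)^{2n}$. Splitting Dudley's integral at $u=b^{-50}/\sqrt n$ bounds Talagrand's functional by $\gamma_2(\mathcal A)\lesssim b^{-50}\log^2n$. Now \cite[Theorem 3.1]{KMR} contains the following statement. If all Frobenius norms in $\mathcal A$ are at most $1$, and $\gamma_2(\mathcal A)$ and all operator norms are at most $\theta\le1$, then $\sup_{A\in\mathcal A}|\|A\xi\|^2-\|A\|_F^2|\lesssim\theta u$ with probability at least $1-2e^{-u}$, for $u\ge1$. Take $\theta=b^{-48}$ and $u=3\log n$.
\end{IEEEproof}

If we estimated tails along the chain $(x_t)$ by the triangle inequality, we would lose the number of scales. Instead we assign mutually orthogonal parts of $\gamma$ to the scales, so that their variances add.

\begin{lemma}\label{lem:tails}
Fix $\lambda>0$. With probability at least $1-1/n$, the vector $y=\gamma$ satisfies
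\begin{align}\label{eq:tails}
\sup_{x\in D}\|\varphi_\lambda(A_xy)\|_{L^2}\le2e^{-\lambda^2/8}+b^{-20}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $T=\lceil\log_4n\rceil\le\log n$ and $\theta_t=b^{-25}2^{-t}$. For each $x\in D$ fix a chain $x_0=0,x_1,\dots,x_T$ as in Lemma \ref{lem:entropy}. Set $V_0=\{0\}$ and $V_T=\C^n$. For $0<t<T$, let $V_t$ be the sum of $V_{t-1}$ and the eigenspaces of $A_{x_t}^*A_{x_t}$ with eigenvalue greater than $\theta_t^2$. Let $P_t$ be the orthogonal projection onto $V_t\ominus V_{t-1}$.

The projection $P_t$ depends only on $x_1,\dots,x_t$, and it commutes with $\pi$ by \eqref{eq:commute}. Since $\tr(A_{x_t}^*A_{x_t})\le1$ and $\theta_T^{-2}\ge n$, its rank is at most $\theta_t^{-2}$. Its range is orthogonal to $V_{t-1}$, so
\begin{align}\label{eq:lip}
\|A_{x_t}P_t\|\le\theta_{t-1}+\varepsilon_{t-1}+\varepsilon_t\le3\theta_t .
\end{align}
Also $\|P_t(x-x_t)\|_2=\|A_{x-x_t}P_t\|_F\le\varepsilon_t/\theta_t=b^{-24}$, which gives $\sum_t\|P_tx_t\|_2^2\le4$. We can therefore define
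\[
\sigma_t^2=4-\sum_{r=1}^t\|P_rx_r\|_2^2,\qquad S_t=\sum_{r=1}^tA_{x_r}P_r\gamma,\qquad \Theta_t=\big(\E_\zeta\|\varphi_\lambda(S_t+\sigma_t\zeta)\|_{L^2}^2\big)^{1/2}.
\]

Fix $x_1,\dots,x_t$ and condition on $P_1\gamma,\dots,P_{t-1}\gamma$. For every $g$, the variable $A_{x_t}P_t\gamma(g)$ is a centered complex Gaussian. Its variance is $\|P_t\pi(g)^*x_t\|_2^2=\|P_tx_t\|_2^2$, which does not depend on $g$. Hence the conditional mean of $\Theta_t^2$ is $\Theta_{t-1}^2$. By \eqref{eq:lip}, $\Theta_t$ is a $3\theta_t$-Lipschitz function of $P_t\gamma$. With $u_t=2^t\sqrt{\log n}$, inequality \eqref{eq:conc} yields
\[
\Theta_t\le\Theta_{t-1}+3\theta_tu_t\qquad\text{and}\qquad\|P_t\gamma\|_2\le\theta_t^{-1}+u_t
\]
outside an event of probability $2e^{-u_t^2}$. There are at most $\exp(2\cdot4^t)$ initial segments $x_1,\dots,x_t$. So these bounds hold for all $x$ and $t$ with probability at least $1-2Tn^{-2}\ge1-1/n$.

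On this event,
\[
\|A_x\gamma-S_T\|_{L^2}\le\sum_t\varepsilon_t\|P_t\gamma\|_2\le2Tb^{-24},\qquad \Theta_T\le\Theta_0+3Tb^{-25}\sqrt{\log n}.
\]
Jensen's inequality gives $\|\varphi_\lambda(S_T)\|_{L^2}\le\Theta_T$. Since $\Theta_0^2=\E\varphi_\lambda(2\zeta)^2\le4e^{-\lambda^2/4}$, the claim follows.
\end{IEEEproof}

We turn to the counting argument. Let $\mathcal P$ be the convex set of probability vectors $q$ on $\mathcal V$ with $\|q\|_2^2\le2/s$. It contains the uniform distribution $q_0$. Every $x\in\Sigma_s$ can be written as $x=\sum_v\alpha_vv$ with $\alpha_v=(\re\langle x,v\rangle)_+$, where $\|\alpha\|_2=1$ and $\|\alpha\|_1\le\sqrt{2s}$. Put
\[
p_x=\frac{\alpha}{\sqrt{2s}}+\Big(1-\frac{\|\alpha\|_1}{\sqrt{2s}}\Big)q_0 .
\]
Then $\|p_x\|_2\le(2s)^{-1/2}+(4n)^{-1/2}$, so $p_x\in\mathcal P$. If $Y\in\R^{\mathcal V}$ satisfies $Y_{-v}=-Y_v$, then
\begin{align}\label{eq:px}
\sqrt{2s}\,\langle p_x,Y\rangle=\sum_v\alpha_vY_v .
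\end{align}
The following lemma does not use \eqref{eq:range}. Functions of vectors are taken entrywise.

\begin{lemma}\label{lem:count}
Fix a map $Y\colon G\to\R^{\mathcal V}$, numbers $a,V,u\ge1$ and $\beta\ge2$, and a dyadic $\lambda_*\ge2$. Call the dyadic numbers $\lambda\in[2,\lambda_*]$ \emph{levels}, and define
\begin{align*}
\eta_\lambda&=\frac{\lambda}{V\sqrt s},& E_\lambda(q)&=\big\{g:\log\langle q,e^{\eta_\lambda Y(g)}\rangle>aV\eta_\lambda^2\big\},\\
\Gamma_\lambda&=\min\{\lambda,\beta\}^{1/3},& n_\lambda(p)&=\big|\big\{i:\sqrt{2s}\,\langle p,Y(\omega_i)\rangle>3a\lambda\big\}\big|,
\end{align*}
and $\mu_\lambda=\sup_{q\in\mathcal P}\mu(E_\lambda(q))$. With probability at least $1-e^{-u}\log_2\lambda_*$, all $p\in\mathcal P$ and all dyadic $M\ge2$ satisfy
\[
\sum_{\lambda\ge M}\lambda^2n_\lambda(p)\lesssim m\Big(M^{-2}+\sum_{\lambda\ge M}\lambda^2\Gamma_\lambda\mu_\lambda\Big)+\frac{Vk\log\lambda_*+u\lambda_*^2}{\log\Gamma_{\lambda_*}},
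\]
where the sums run over levels.
\end{lemma}
\begin{IEEEproof}
Start from the state $q=q_0$. Visit the pairs $(\lambda,i)$ with $\lambda$ decreasing and, within a level, with $i=1,\dots,m$. An \emph{update} at $(\lambda,i)$ first forms the probability vector $\tilde q$ proportional to $q\,e^{\eta_\lambda Y(\omega_i)}$. It then replaces $q$ by the minimizer $q'$ of the relative entropy $\KL(\cdot\,\|\tilde q)$ on $\mathcal P$. By Csisz\'ar's Pythagorean inequality for convex sets \cite{Csi}, every $p\in\mathcal P$ satisfies
\[
\KL(p\|q')\le\KL(p\|\tilde q)=\KL(p\|q)-\eta_\lambda\langle p,Y(\omega_i)\rangle+\log\langle q,e^{\eta_\lambda Y(\omega_i)}\rangle .
\]

Given $p$, update at $(\lambda,i)$ exactly when $i$ is counted by $n_\lambda(p)$ and $\omega_i\notin E_\lambda(q)$ for the current state $q$. Let $J_\lambda$ be the set of indices updated at level $\lambda$. Each such update lowers $\KL(p\|q)$ by at least $V\eta_\lambda^2=\lambda^2/(Vs)$. By Jensen's inequality, $\KL(p\|q_0)\le\log(4n\|p\|_2^2)\le3\ell$. Therefore
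\begin{align}\label{eq:budget}
\sum_\lambda\lambda^2|J_\lambda|\le3Vk .
\end{align}

The skipped indices are counted by a sample compression argument in the spirit of \cite{LW}. Fix $\lambda$ and an arbitrary family $\mathbf J=(J_\nu)_{\nu\ge\lambda}$ of subsets of $\{1,\dots,m\}$, with union $J$. Run the procedure with the updates prescribed by $\mathbf J$. The state $q^{(i)}$ on arrival at $(\lambda,i)$ depends only on $(\omega_j)_{j\in J}$. Let $Z(\mathbf J)$ be the number of $i\notin J$ with $\omega_i\in E_\lambda(q^{(i)})$. Conditioning on $(\omega_j)_{j\in J}$ shows that $\E\,\Gamma_\lambda^{Z(\mathbf J)}\le\exp(m\Gamma_\lambda\mu_\lambda)$. Consequently,
\[
\E\sum_{\mathbf J}\Gamma_\lambda^{Z(\mathbf J)}\prod_{\nu\ge\lambda}\nu^{-4|J_\nu|}\le e^{m\Gamma_\lambda\mu_\lambda}\prod_{\nu\ge\lambda}(1+\nu^{-4})^m\le\exp\big(m\Gamma_\lambda\mu_\lambda+2m\lambda^{-4}\big).
\]
By Markov's inequality, with probability at least $1-e^{-u}$ all families $\mathbf J$ satisfy
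\[
Z(\mathbf J)\log\Gamma_\lambda\le m\Gamma_\lambda\mu_\lambda+2m\lambda^{-4}+u+4\sum_{\nu\ge\lambda}|J_\nu|\log\nu .
\]

Assume that this holds at every level. The family produced by $p$ satisfies $n_\lambda(p)\le Z(\mathbf J)+\sum_{\nu\ge\lambda}|J_\nu|$, so
\[
n_\lambda(p)\lesssim m(\Gamma_\lambda\mu_\lambda+\lambda^{-4})+\frac1{\log\Gamma_\lambda}\Big(u+\sum_{\nu\ge\lambda}|J_\nu|\log\nu\Big).
\]
Multiply by $\lambda^2$ and sum. Since $\log\Gamma_{2\lambda}\le2\log\Gamma_\lambda$, we have $\sum_{\lambda\le\nu}\lambda^2/\log\Gamma_\lambda\le2\nu^2/\log\Gamma_\nu$. The ratio $\log\nu/\log\Gamma_\nu$ is nondecreasing, so \eqref{eq:budget} completes the proof.
\end{IEEEproof}

For Theorem \ref{thm:main} we choose $V=1$ and $\beta=b$. Put $\rho=\sqrt{\log d}$, and let $\lambda_*$ be the largest dyadic number not exceeding $\sqrt s\log b/\rho$. Since $\rho^2=\log s+100\log b$ and $b$ is large, $4\le\lambda_*^2\le s\log n$. For $y\in\C^n$, let $Y_v(g)$ be the point of $[-\rho,\rho]$ nearest to $\re\langle\pi(g)y,v\rangle$. Then $Y_{-v}=-Y_v$, and
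\begin{align}\label{eq:clip}
|Y_v(g)-\re\langle\pi(g)y,v\rangle|\le\varphi_\rho(A_{e_j}y(g))\qquad\text{for }v\in\{\pm e_j,\pm ie_j\}.
\end{align}

\begin{lemma}\label{lem:rare}
There is an absolute constant $a\ge102$ such that, with probability at least $1-e^{-2\ell}$, the vector $y=\xi/\kappa$ satisfies \eqref{eq:tails} for all dyadic $\lambda\le n$, and
\[
\mu_\lambda\lesssim\lambda^{-6}+b^{-40}\lambda^{-2}\qquad\text{for all levels }\lambda .
\]
\end{lemma}
\begin{IEEEproof}
Let $r=\min\{s,\lceil b^5\rceil\}$. Take a $\frac12$-net in the unit sphere of each $r$-dimensional coordinate subspace of $\R^n$. Let $\mathcal W$ consist of the vectors $|z|/\sqrt r$ with $z$ in one of these nets. Then $|\mathcal W|\le(5n)^r$, and its elements have $\ell^1$ norm at most $1$ and $\ell^2$ norm $r^{-1/2}$. We will use the following fact.
\begin{itemize}
\item[$(*)$] If $w\ge0$, $\|w\|_1\le1$ and $\|w\|_2\le3/\sqrt s$, then $w/12$ is entrywise at most a convex combination of $\mathcal W$.
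\end{itemize}
Indeed, sort the entries of $\sqrt r\,w/3$ by decreasing size and split them into blocks of length $r$. The $\ell^2$ norms of the blocks sum to at most $2$. The convex hull of a $\frac12$-net contains half the unit ball, and $(*)$ follows.

Fix a level $\lambda$ and write $\eta=\eta_\lambda=\lambda/\sqrt s$, so that $\eta\rho\le\log b$. Let $H(t)=t^2e^{\eta t}$ on $[0,\rho]$, continued by its tangent line for $t>\rho$. This function is convex and increasing, with Lipschitz constant at most $\rho(2+\log b)b\le b^2$. The inequality $6\eta t\le t^2/2+18\eta^2$ gives $(\E H(|\zeta|)^6)^{1/6}\le C_1e^{3\eta^2}$ with an absolute constant $C_1\ge1$. Put
\[
\tau=2C_1e^{4\eta^2},\qquad Z_w(z)=\sum_jw_jH(|z_j|),\qquad F_w(y)=\big\|\big(Z_w(\pi(\cdot)y)/\tau-1\big)_+\big\|_{L^2}.
\]

We claim that $\E F_w(\gamma)^2\lesssim\lambda^{-6}$ for $w\in\mathcal W$. By unitary invariance, this expectation equals $\E(Z/\tau-1)_+^2$ with $Z=Z_w(\gamma)$. Note that $\E Z\le\tau/2$. If $r=s$, the Marcinkiewicz--Zygmund inequality gives
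\[
\E(Z/\tau-1)_+^2\le16\tau^{-6}\,\E|Z-\E Z|^6\lesssim s^{-3}e^{-6\eta^2}\le\lambda^{-6}.
\]
If $r<s$, then $Z_w$ has Lipschitz constant at most $b^2r^{-1/2}\le b^{-1/2}$. In this case \eqref{eq:conc} bounds the expectation by $\E(Z-\E Z-1)_+^2\le e^{-b}\le n^{-3}\le\lambda^{-6}$. This proves the claim.

The function $F_w$ has Lipschitz constant at most $b^2\sum_jw_j\|A_{e_j}\|\le b^2d^{-1/2}$. The function $y\mapsto\|\varphi_\rho(A_{e_j}y)\|_{L^2}$ has Lipschitz constant and Gaussian mean at most $d^{-1/2}$. Let $K$ be the set of $y$ which satisfy \eqref{eq:tails} for all dyadic $\lambda\le n$ and, at every level,
\begin{align}\label{eq:K}
\max_{w\in\mathcal W}F_w(y)\le C_2\lambda^{-3}+b^6d^{-1/2},\qquad\max_j\|\varphi_\rho(A_{e_j}y)\|_{L^2}\le b\,d^{-1/2}.
\end{align}
For a suitable absolute $C_2$, Lemma \ref{lem:tails}, \eqref{eq:conc} and a union bound give $\Prob(\gamma\in K)\ge1/2$. All functions defining $K$ are convex and even, and they vanish at $0$. Their Lipschitz constants show that $K$ contains the ball of radius $\sqrt\ell$. By Lemma \ref{lem:transfer}, it remains to bound $\mu_\lambda$ for $y\in K$.

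Let $q\in\mathcal P$, and let $w_j$ be the mass that $q$ gives to $\{\pm e_j,\pm ie_j\}$. Then $(*)$ applies to $w$, and $x=\frac{\sqrt s}3\sum_vq_vv$ lies in $D$. By monotonicity and convexity in the weights, $F_{w/12}(y)$ obeys the first bound in \eqref{eq:K}. Consider the conditions
\[
|A_xy(g)|\le2\lambda,\qquad\sum_jw_j\varphi_\rho(A_{e_j}y(g))\le\eta,\qquad Z_w(\pi(g)y)\le24\tau .
\]
We have $d\eta^2=b^{100}\lambda^2$ and $d\ge b^{99}\lambda^2$. So \eqref{eq:tails}, \eqref{eq:K} and Chebyshev's inequality show that the set of $g$ violating one of the conditions has measure $\lesssim\lambda^{-6}+b^{-40}\lambda^{-2}$. For all other $g$, \eqref{eq:clip} gives $\langle q,Y(g)\rangle\le7\eta$. Using $e^t\le1+t+\frac12t^2e^{|t|}$, we obtain
\[
\langle q,e^{\eta Y(g)}\rangle\le1+7\eta^2+12\tau\eta^2\le\exp\big((11+24C_1)\eta^2\big).
\]
Thus $g\notin E_\lambda(q)$ if $a\ge11+24C_1$.
\end{IEEEproof}

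The last lemma controls the truncation at $\rho$ and the few rows above the highest level. Put $Q=Bk+m/b$.

\begin{lemma}\label{lem:top}
With probability at least $1-n^{-2}-e^{-2\ell}$, the vector $y=\xi/\kappa$ satisfies
\begin{align}\label{eq:excess}
\max_{|S|=s}\ \sum_{j\in S}\sum_{i=1}^m\varphi_\rho(A_{e_j}y(\omega_i))^2\lesssim Q
\end{align}
and, if $s\ge b^8$,
\begin{align}\label{eq:fewrows}
\max_{|I|\le2b^3}\ \sup_{x\in\Sigma_s}\ \sum_{i\in I}|A_xy(\omega_i)|^2\lesssim Q .
\end{align}
\end{lemma}
\begin{IEEEproof}
The matrix Chernoff inequality \cite{Tropp} gives
\[
\Prob\Big(\Big\|\sum_i\pi(\omega_i)^*e_je_j^*\pi(\omega_i)\Big\|\ge t\Big)\le n\Big(\frac{em}{dt}\Big)^t\qquad\text{for }t\ge em/d .
\]
For $t=\max\{ebm/d,400B\}$ the right side is at most $n^{-3}$. Hence $C_{\Omega,\pi}k\lesssim Q$ with probability at least $1-n^{-2}$. Fix such an $\Omega$. Both left sides in the lemma are convex even functions of $y$, bounded by $sC_{\Omega,\pi}\|y\|_2^2$. By Markov's inequality and Lemma \ref{lem:transfer} with $u=\ell$, it suffices to show that their expectations at $y=\gamma$ are $\lesssim Q$.

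If $U_1,\dots,U_n\ge0$ satisfy $\Prob(U_j>t)\le e^{-t^2}$, then, without any independence,
\begin{align}\label{eq:order}
\E\|U\|_{(s)}^2\le s\log(n/s)+\sum_j\E\big(U_j^2-\log(n/s)\big)_+\le k .
\end{align}
By \eqref{eq:conc}, we have $\big(\sum_i\varphi_\rho(A_{e_j}\gamma(\omega_i))^2\big)^{1/2}\le\sqrt{m/d}+\sqrt{C_{\Omega,\pi}}\,U_j$ for variables of this kind. So the expectation for \eqref{eq:excess} is $\lesssim sm/d+C_{\Omega,\pi}k\lesssim Q$.

For \eqref{eq:fewrows}, let $t_0=\min\{m,\lfloor2b^3\rfloor\}$. Take $\frac12$-nets in the unit spheres of the $t_0$-dimensional coordinate subspaces of $\C^m$, with at most $(25m)^{t_0}$ points $z$ in total. The square root of the left side is at most $2\max_z\|T_zy\|_{(s)}$, where $T_z=\sum_iz_i\pi(\omega_i)$. Each entry of $T_z\gamma$ has variance at most $C_{\Omega,\pi}$, and $\|T_z\|\le\sqrt{t_0}$. Thus \eqref{eq:order} and \eqref{eq:conc} give
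\[
\E\max_z\|T_z\gamma\|_{(s)}^2\lesssim C_{\Omega,\pi}k+t_0^2\log(25m)\lesssim Q+b^6(\log n+m/k)\lesssim Q,
\]
where we used $b^8\le s\le k\le n$.
\end{IEEEproof}

We can now finish the proof of Theorem \ref{thm:main}. Let $y=\xi/\kappa$ and $W=\min\{s\log n,d/s\}\ge\log n$. Condition on a value of $\xi$ as in Lemma \ref{lem:rare}, and apply Lemma \ref{lem:count} with $u=3\log W$. We have $\log\lambda_*/\log\Gamma_{\lambda_*}\lesssim B$. The function $t^2/\log\min\{t,b\}$ increases on $[2,\infty)$ and $\lambda_*^2\le s\log n$, so also $u\lambda_*^2/\log\Gamma_{\lambda_*}\lesssim s\log n\le Bk$. Hence, with probability at least $1-W^{-2}$,
\begin{align}\label{eq:levels}
\sum_{M\le\lambda\le\lambda_*}\lambda^2n_\lambda(p)\lesssim m(M^{-2}+b^{-38})+Bk
\end{align}
for all $p\in\mathcal P$ and all dyadic $M\ge2$. Assume also the conclusions of Lemmata \ref{lem:entropy} and \ref{lem:top}.

\emph{Large values.} For $x\in\Sigma_s$ put
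\[
f_i=\re A_xy(\omega_i),\qquad\tilde f_i=\sqrt{2s}\,\langle p_x,Y(\omega_i)\rangle,\qquad I=\{i:\tilde f_i>3a\lambda_*\}.
\]
Then $|\tilde f_i|\le\sqrt{2s}\,\rho$. By \eqref{eq:px}, \eqref{eq:clip}, Cauchy--Schwarz and \eqref{eq:excess}, we have $\sum_i(f_i-\tilde f_i)^2\lesssim Q$.

We claim that $\sum_{i\in I}f_i^2\lesssim Q$. If $s<b^8$, then $\rho^2\le108\log b$. This gives $\sqrt{2s}\,\rho\le306\lambda_*$, so $I$ is empty. If $s\ge b^8$, then $\lambda_*^2\ge s/b\ge b^7$, and \eqref{eq:levels} with $M=\lambda_*$ gives
\[
|I|\le b^3+O\big(m/(sb^6)\big).
\]
Apply \eqref{eq:fewrows} to $\min\{|I|,\lceil b^3\rceil\}$ of these indices. For the remaining $O(m/(sb^6))$ indices use $\tilde f_i^2\le sb$ and the bound on $f-\tilde f$. This proves the claim.

Sort the indices outside $I$ into the ranges $3a\lambda<\tilde f_i\le6a\lambda$. Then \eqref{eq:levels} yields $\sum_i(f_i-3aM)_+^2\lesssim mM^{-2}+Q$. Let $R$ be the smallest dyadic number with $R\ge5aM$. Applying the last estimate to $\pm x$ and $\pm ix$, we get
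\begin{align}\label{eq:large}
\sup_{x\in\Sigma_s}\frac1m\sum_{i=1}^m\varphi_R(A_xy(\omega_i))^2\lesssim M^{-2}+\frac Qm .
\end{align}

\emph{Moderate values.} Choose a dyadic $M\ge2$ with $M^2$ comparable to $\min\{\sqrt{m/k},b\}$. Put $\psi(z)=\min\{|z|^2,4R^2\}$, so that
\begin{align}\label{eq:trunc}
0\le|z|^2-\psi(z)\le4\varphi_R(z)^2 .
\end{align}
For $x\in\Sigma_s$, \eqref{eq:tails} gives $\|\varphi_R(A_xy)\|_{L^2}^2\lesssim M^{-2}$ and
\[
\int\psi(A_xy)^2\,d\mu\lesssim1+\sum_{\lambda\le R\text{ dyadic}}\lambda^4\,\mu\{|A_xy|>2\lambda\}\lesssim1+R^2b^{-40}\lesssim1 .
\]
Take a $\frac14$-net in the unit sphere of each $s$-dimensional coordinate subspace of $\C^n$, with at most $\binom ns9^{2s}\le e^{6k}$ points in total. By Bernstein's inequality, conditionally on $\xi$ and with probability at least $1-e^{-2k}$, every net point satisfies
\[
\Big|\frac1m\sum_i\psi(A_xy(\omega_i))-\int\psi(A_xy)\,d\mu\Big|\lesssim\sqrt{\frac km}+\frac{M^2k}m\lesssim\sqrt{\frac km}.
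\]
The supremum of the modulus of a Hermitian form on a sphere is at most twice its maximum on a $\frac14$-net. With \eqref{eq:large}, \eqref{eq:trunc} and $\xi=\kappa y$, we conclude that
\[
\sup_{x\in\Sigma_s}\big|\,\|\Phi x\|_2^2-\|A_x\xi\|_{L^2}^2\big|\lesssim\sqrt{\frac km}+\frac{Bk}m+\frac1b .
\]
Together with \eqref{eq:full}, this is the asserted bound. The exceptional probabilities add up to at most $6W^{-2}\le1/W$. The last statement of the theorem follows because $s\le dn^{-\varepsilon}$ implies $B\le1/\varepsilon$.
\end{IEEEproof}

\section{The constant $d_\pi$}\label{sec:constant}

To apply Theorem \ref{thm:main} one has to know $d_\pi$. This number depends on the realization, but its extreme values are determined by the decomposition of $\pi$. Let $\sigma$ run over the inequivalent irreducible constituents of $\pi$, with degrees $n_\sigma$ and multiplicities $m_\sigma$. Closely related estimates for $C_{G,\pi}$ are given in \cite[Section 2.1]{GF}. We include a proof for completeness.

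\begin{proposition}\label{prop:d}
Every realization of $\pi$ satisfies
\[
\min_\sigma n_\sigma\le d_\pi\le n\cdot\min_\sigma\min\{1,n_\sigma/m_\sigma\},
\]
and each bound is attained by some realization. If the matrices $\pi(g)$ permute the lines $\C e_1,\dots,\C e_n$ transitively, then $d_\pi=n$.
\end{proposition}
\begin{IEEEproof}
Identify $\C^n$ unitarily with $\bigoplus_\sigma\C^{n_\sigma\times m_\sigma}$, where $G$ acts by left multiplication. The Schur orthogonality relations give $\|A_x\|^2=\max_\sigma\|x_\sigma\|^2/n_\sigma$. This proves the lower bound. Equality holds if one basis vector is a rank one matrix in a block of minimal degree.

For each $\sigma$, every orthonormal basis contains a vector with $\|x_\sigma\|_F^2\ge n_\sigma m_\sigma/n$. This vector has $\|x_\sigma\|^2\ge N_\sigma/n$, where $N_\sigma=\max\{n_\sigma,m_\sigma\}$, and the upper bound follows. For equality, number the entries of all blocks consecutively, column by column. If entry $(\alpha,\beta)$ of block $\sigma$ has number $t$, let the $j$th basis vector take the value $n^{-1/2}e^{2\pi ijt/n}e^{2\pi i\alpha\beta/N_\sigma}$ there. These vectors are orthonormal. Up to unimodular row and column factors, each block is $n^{-1/2}$ times a submatrix of the unnormalized Fourier matrix of order $N_\sigma$. Its squared norm is therefore at most $N_\sigma/n$.

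In the transitive case, $\pi(g)^*e_j$ is a uniformly distributed canonical vector up to a phase. So \eqref{eq:commute} gives $A_{e_j}^*A_{e_j}=\mathrm{Id}/n$.
\end{IEEEproof}

Thus $d_\pi=n$, and the Gaussian rate holds for all $s\le n^{1-\varepsilon}$, in each of the following cases:
\begin{itemize}
\item every irreducible representation, in every realization;
\item every transitive permutation representation, including the regular and affine representations considered in \cite{FG};
\item every subrepresentation of a regular representation, in a suitable realization.
\end{itemize}
The next result shows that the factor $B$ is necessary throughout the range of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:lower}
There are absolute constants $c,C>0$ with the following property. Let $d$ divide $n\ge2$, and assume \eqref{eq:range}. Then there is a representation on $\C^n$ with $d_\pi=d$ such that, for $\xi=\gamma$ and every $m\le cBk$, we have $\delta_s\ge1$ with probability at least $1/2$.
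\end{proposition}
\begin{IEEEproof}
Among $N$ independent standard complex Gaussians, the number with squared modulus at least $\frac12\log(N/s)$ is binomial with mean $\sqrt{Ns}$. If $N/s$ is large, Chebyshev's inequality shows that, with probability at least $0.9$,
\begin{align}\label{eq:topgauss}
\text{the $s$ largest squared moduli have sum at least }\tfrac s2\log(N/s).
\end{align}
For $m\le k/8$, applying this to a single row already gives $x\in\Sigma_s$ with $\|\Phi x\|_2^2\ge2$. So let $m>k/8$. Then $\max\{s,\frac18\log n\}\le m\le d/2$.

Split the coordinates into $n/d$ blocks of length $d$. Put $h=\lfloor\sqrt{n/d}\rfloor$, and divide the blocks into $h$ classes of at least $h$ blocks each. Let the $j$th factor of $G=\Z_d^h$ shift all blocks of class $j$ cyclically. By \eqref{eq:commute}, $d_\pi=d$.

Let $t=\max\{1,\lfloor B/8\rfloor\}$. We claim that, with probability at least $0.9$, some $t$ samples agree in one of their $h$ components. This is trivial for $t=1$. Otherwise $t\le\min\{m,d/s\}$. For a given component and a given value, the probability that at least $t$ samples take this value is at least
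\begin{align}\label{eq:collision}
\binom mtd^{-t}\Big(1-\frac1d\Big)^m\ge\frac12\Big(\frac m{dt}\Big)^t\ge\frac12\Big(\frac sd\Big)^{2t}\ge\frac12n^{-1/4}.
\end{align}
There are $hd\ge\sqrt n/2$ such events. Any two are independent or, for the same component, negatively correlated. Chebyshev's inequality proves the claim.

The corresponding $t$ rows of $\Phi$ coincide on a class of $N\ge hd\ge\sqrt{ns}$ coordinates, which was selected independently of $\xi$. By \eqref{eq:topgauss}, some $x\in\Sigma_s$ supported in this class has $\|\Phi x\|_2^2\gtrsim tk/m\gtrsim Bk/m$. This is at least $2$ when $c$ is small.
\end{IEEEproof}

\begin{remark}
Condition \eqref{eq:range} can be relaxed by at most its logarithmic factor. The sum of $n/d$ copies of the regular representation of $\Z_d$ has $d_\pi=d$. Here $\Phi$ has rank at most $d$, so $\delta_s\ge1$ for all $s>d$ and all $m$.
\end{remark}

\section{Irreducible representations}\label{sec:irr}

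For irreducible $\pi$ we can drop the restriction on $s$. The worst-case loss against the Gaussian rate turns out to be of order $\min\{\ell,\log n/\ell\}$. It is bounded for $s\le n^{1-\varepsilon}$ and for $s\ge\varepsilon n$, and it reaches $\sqrt{\log n}$ in between.

\begin{theorem}\label{thm:irr}
Let $\delta\in(0,1)$. There is $C=C(\delta,L)$ such that the following holds for every irreducible representation on $\C^n$ with $n\ge C$, in every realization. If $1\le s\le n$ and
\[
m\ge Cs\min\{\log n,\log^2(en/s)\},
\]
then $\delta_s\le\delta$ with probability at least $1-2/\log n$.
\end{theorem}
\begin{IEEEproof}
If $\ell^2\ge\log n$, then Theorem \ref{thm:main} applies for large $n$, with $k\le Bk\le2s\log n$. So assume $\ell^2<\log n$ and $m\ge C\ell k$. In this case $k\ge s\ge\sqrt n$.

By Schur's lemma, $\|A_xy\|_{L^2}^2=\|x\|_2^2\|y\|_2^2/n$. By Bernstein's inequality, $|\|\xi\|_2^2/n-1|\le\delta/4$ with probability at least $1-1/n$. If $m>n^2$, the matrix Chernoff inequality, applied conditionally on $\xi$, now gives $\|\Phi^*\Phi-\mathrm{Id}\|\le\delta$ with probability $1-O(1/n)$. We may therefore assume $m\le n^2$.

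\emph{A tail bound on the whole unit ball.} Put
\[
\nu(y)=\|A_yy\|_{L^4}^{1/2},\qquad T_y=\int\big(\pi(g)yy^*\pi(g)^*\big)^{\otimes2}\,d\mu(g).
\]
Then $\|A_xy\|_{L^4}^4=\tr(T_xT_y)$, so Cauchy--Schwarz gives
\begin{align}\label{eq:L4}
\|A_xy\|_{L^4}\le\nu(x)\nu(y),
\end{align}
with equality for $x=y$. Hence $\nu(y)=\sup_{x\ne0}\|A_xy\|_{L^4}/\nu(x)$ is a norm. Diagonalizing $\pi(g)$ shows that $\E|\langle\pi(g)\gamma,\gamma\rangle|^4\lesssim|\tr\pi(g)|^4+n^2$. Since $|\tr\pi(g)|\le n$ and $\int|\tr\pi|^2d\mu=1$, we get $\E\nu(\gamma)^8\lesssim n^2$.

The dual Sudakov inequality \cite[Section 3.3]{LT} states that the Euclidean unit ball has a $t$-net for $\nu$ whose cardinality has logarithm $\lesssim(\E\nu(\gamma)/t)^2$. For dyadic $\lambda\le n$ take $t=\lambda^{1/3}n^{-1/4}$, so that this logarithm is $\lesssim n\lambda^{-2/3}$. By Markov's inequality and \eqref{eq:conc}, with probability at least $1/2$ we have $\nu(\gamma)\lesssim n^{1/4}$ and, for all these $\lambda$ and all corresponding net points $x_0$,
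\[
\|\varphi_{\lambda/2}(A_{x_0}\gamma)\|_{L^2}\lesssim e^{-\lambda^2/8}+n^{-1/2}\sqrt{n\lambda^{-2/3}+\log n}\lesssim\lambda^{-1/3}.
\]
If $\nu(x-x_0)\le t$, then \eqref{eq:L4} gives $\|\varphi_{\lambda/2}(A_{x-x_0}\gamma)\|_{L^2}\le\lambda^{-1}\|A_{x-x_0}\gamma\|_{L^4}^2\lesssim\lambda^{-1/3}$. Thus
\begin{align}\label{eq:irrtail}
\sup_{\|x\|_2\le1}\|\varphi_\lambda(A_xy)\|_{L^2}\lesssim\lambda^{-1/3}\qquad\text{for all dyadic }\lambda\le n
\end{align}
holds for $y=\gamma$ with probability at least $1/2$. It also holds whenever $\|y\|_2^2\le\log n$. By Lemma \ref{lem:transfer}, it holds for $y=\xi/\kappa$ with probability at least $1-n^{-2}$. From now on $y=\xi/\kappa$.

\emph{The cost of an update.} Call $g$ \emph{tame} if $\frac1n\sum_j\exp(|(\pi(g)y)_j|^2/3)\le2$. For fixed $g$, this condition defines a symmetric convex set of vectors. The set has Gaussian measure at least $1/2$, because $\E(e^{|\zeta|^2/3}-1)=1/2$. It contains the ball of radius $\sqrt{3\log n}$, because $e^t-1$ is superadditive. By Lemma \ref{lem:transfer}, $g$ is tame with probability at least $1-n^{-6}$. So with probability $1-O(1/n)$, the elements that are not tame have measure at most $n^{-3}$, and all $\omega_i$ are tame. For tame $g$, Jensen's inequality gives $\|\pi(g)y\|_{(s)}^2\le3k$.

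We use Lemma \ref{lem:count} with $Y_v(g)=\re\langle\pi(g)y,v\rangle$, $V=\ell$ and $u=\log k$. Let $\beta=\lambda_*$ be the smallest dyadic number with $\lambda_*\ge\sqrt k$. Then $\eta=\eta_\lambda$ satisfies $\ell\eta^2\le4$ at every level. Let $q\in\mathcal P$. Its density with respect to $q_0$ has $L^1(q_0)$ norm $1$ and squared $L^2(q_0)$ norm at most $8n/s$. By interpolation, its norm for the exponent dual to $2\ell$ is at most $(8n/s)^{1/(2\ell)}\lesssim1$. For tame $g$, H\"older's inequality therefore gives
\[
\langle q,Y^2e^{\eta|Y|}\rangle\lesssim\|Y\|_{L^{8\ell}(q_0)}^2\,\|e^{\eta|Y|}\|_{L^{4\ell}(q_0)}\lesssim\ell\,e^{3\ell\eta^2}\lesssim\ell .
\]
Let $x=\frac{\sqrt s}3\sum_vq_vv$. If $g$ is tame and $|A_xy(g)|\le2\lambda$, then
\[
\log\langle q,e^{\eta Y(g)}\rangle\le6\eta\lambda/\sqrt s+O(\ell\eta^2)\le a\ell\eta^2
\]
for an absolute constant $a\ge1$. By \eqref{eq:irrtail}, it follows that $\mu_\lambda\lesssim\lambda^{-8/3}$.

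\emph{Conclusion.} With probability $1-O(\log n/\sqrt n)$, Lemma \ref{lem:count} gives $\sum_{\lambda\ge M}\lambda^2n_\lambda(p)\lesssim mM^{-1/3}+\ell k$ for all $p\in\mathcal P$. For $x\in\Sigma_s$, \eqref{eq:px} gives $\sqrt{2s}\langle p_x,Y(\omega_i)\rangle=\re A_xy(\omega_i)$. None of these values exceeds $3a\lambda_*$, since all $\omega_i$ are tame. Hence \eqref{eq:large} holds with right side $M^{-1/3}+\ell k/m$.

Now use \eqref{eq:trunc} and \eqref{eq:irrtail}, and apply Hoeffding's inequality to $\psi(A_xy)$ on the same $\frac14$-nets as before. For fixed $M$ and large $n$, outside a further event of probability $e^{-k}$, this gives
\[
\delta_s\le\frac\delta4+O\Big(M^{-1/3}+\frac{\ell k}m+M^2\sqrt{\frac km}\Big).
\]
Choose first $M$ and then $C$ large in terms of $\delta$ and $L$.
\end{IEEEproof}

For $s=n$, Theorem \ref{thm:irr} says that $O(n)$ random elements of the orbit form an almost tight frame. For Gabor systems with a Steinhaus window, the bound in \cite{Sal} is $O(n^{1+\varepsilon}\log n)$. Gabor systems also show that the theorem is sharp for every $s$.

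\begin{proposition}\label{prop:gabor}
Let $G=\Z_n^2$ act by the irreducible representation $(\pi(\alpha,\beta)y)_j=e^{2\pi i\beta j/n}y_{j-\alpha}$, and let $\xi=\gamma$. There is an absolute constant $c>0$ such that, for large $n$, all $s\le n$ and all $m\le cs\min\{\log n,\ell^2\}$, we have $\delta_s\ge1$ with probability at least $1/2$.
\end{proposition}
\begin{IEEEproof}
If $\ell$ is bounded by a constant and $c$ is small, then $m<s$ and the claim is trivial. So let $\ell$ be large. As in Proposition \ref{prop:lower}, we may assume $m>k/8$, and then $s\le m\le n/2$. Put $t=\max\{1,\lfloor\frac18\min\{\ell,\log n/\ell\}\rfloor\}$. If $t\ge2$, then \eqref{eq:collision} holds with $d=n$. Hence, with probability at least $0.9$, some $t$ samples share the same translation $\alpha$.

Divide the unit circle into eight equal arcs. By the pigeonhole principle, there are $N\ge8^{-t}n$ coordinates on which each of the $t$ modulation factors stays in a single arc. These coordinates do not depend on $\xi$, and $\log(N/s)\ge\ell/2$. Restrict $(\xi_{j-\alpha})_j$ to its $s$ largest entries among them, and normalize to obtain $x\in\Sigma_s$. By \eqref{eq:topgauss}, with probability at least $0.9$ all $t$ samples satisfy $|\langle x,\pi(\omega_i)\xi\rangle|^2\ge\cos^2(\pi/8)\,k/4$. Thus $\|\Phi x\|_2^2\gtrsim tk/m\gtrsim s\min\{\ell^2,\log n\}/m$, which is at least $2$ when $c$ is small.
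\end{IEEEproof}

We close with the limits of these results. The exponent $100$ in \eqref{eq:range} and the dependence on $\delta$ in Theorem \ref{thm:irr} have not been optimized. When $B$ is bounded, Theorem \ref{thm:main} gives the optimal order for each individual representation. For large $B$ it is optimal in the worst case, and particular representations may do better. Finally, realizations with very small $d_\pi$, such as the Fourier realization of an abelian regular representation, are not covered. With the adapted generating vectors of \cite{GF} they include the Walsh matrices, for which the Gaussian rate fails \cite{BLLMR}.

\end{document}
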